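# Consistency and Optimal Posterior Rates for the Rubbery Polya Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rubbery Polya tree (rPT) links neighbouring branching probabilities of a Polya tree (PT) through a Markov beta process. Its known guarantee of strong consistency requires the beta parameters $\alpha_m$ to grow like $8^m$. We study the infinite rPT with the usual centring and $\inf_m\alpha_m>0$. At any density with finite Kullback–Leibler divergence from the centring density, and for any dependence parameters, the posterior Hellinger risk tends to zero if and only if $\sum_m\alpha_m^{-1}<\infty$. Our main result concerns densities that, on the quantile scale of the centring measure, are $\beta$-Hölder and bounded away from zero. With $\alpha_m=am^q$, $q>5$, and a simple hyper-prior on the dependence within each level, the posterior attains the minimax rate $n^{-\beta/(2\beta+1)}$ simultaneously for all $0<\beta\le2$, with no logarithmic factor. This range is the largest possible. At any positive $C^2$ density that is not log-linear, no rPT with independent levels and parameters free of $n$ contracts faster than $n^{-2/5}$ in Hellinger distance. Such a PT cannot improve on $n^{-1/3}$, and with one non-random dependence parameter per level the best exponent is exactly $(\sqrt{17}-1)/8$.

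Key words: Adaptation, Bayes nonparametrics, Markov beta process, Polya tree, posterior contraction, tail free distribution.

## 1 Introduction

Polya trees (Ferguson, 1974; Lavine, 1992) are among the simplest priors for an unknown density. Mass is passed down a sequence of nested binary partitions by independent beta variables, usually $\mathrm{Be}(\alpha_m,\alpha_m)$ at level $m$. Because of this independence, adjacent splits share no information. Nieto-Barajas and Müller (2012) introduced the rubbery Polya tree to correct this. They keep the beta marginals but connect the variables of each level by the Markov beta process of Nieto-Barajas and Walker (2002), whose strength is governed by integers $\delta_{mj}$.

The asymptotic result for the rPT is their Corollary 2. For a true density at finite Kullback–Leibler divergence from the centring density, it asserts weak consistency if $\sum_m\alpha_m^{-1/2}<\infty$ and strong consistency if $\alpha_m$ grows at least like $8^m$. These are the conditions found for the PT by Ghosal et al. (1999) and Barron et al. (1999). They do not involve the $\delta_{mj}$, so they leave open whether the dependence brings any asymptotic gain.

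More is known for the PT. Walker (2004) obtained almost sure Hellinger consistency with $\alpha_m\propto m^{3+\epsilon}$, and Corrêa et al. (2025) studied Kullback–Leibler consistency. Castillo (2017) proved minimax rates in the supremum norm for $\beta$-Hölder densities, with $\alpha_m$ tuned to $\beta$. Castillo and Mismer (2021) and Castillo and Randrianarisoa (2022) obtained adaptive results for spike and slab and optional trees. All these rates are limited to $\beta\le1$. Randrianarisoa (2022) reached every $\beta>0$ by averaging shifted copies of a truncated tree, with a prior that depends on the sample size and with a logarithmic loss.

We show that the rPT passes the barrier $\beta=1$ on a single fixed partition, and we determine how far it can go.

* Theorem 1 replaces the $8^m$ condition by Kraft's (1964) condition $\sum_m\alpha_m^{-1}<\infty$. Under the same divergence assumption, and with $\inf_m\alpha_m>0$, this is necessary and sufficient for Hellinger consistency in mean, whatever the $\delta_{mj}$.
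* Theorem 2, the main result, turns consistency into optimal rates. One rPT with a hyper-prior on the dependence, free of $n$ and $\beta$, attains the exact minimax Hellinger rate over positive $\beta$-Hölder densities for every $\beta\in(0,2]$. A non-random $\delta_{mj}=\delta_m$, tuned to $\beta$, does so for $1/2<\beta<\beta_*$, where
$$\beta_*=(3+\sqrt{17})/4\approx1.78 .$$
* Theorem 3 shows that the limits $2$ and $\beta_*$ cannot be raised by priors of these two kinds that are free of $n$ and have independent levels. For the PT the limit is at most $1$.

Section 2 describes the model and reduces the problem to single levels. Section 3 develops the prior properties that we need. Consistency and rates are proved in Section 4 and the lower bounds in Section 5. Section 6 contains a discussion.

We write $\mathcal K$ for the Kullback–Leibler divergence and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. When their arguments are numbers, $\mathcal K$ and $h$ refer to Bernoulli distributions. A centred variable $M$ has *proxy* $v$ if $\mathrm Ee^{\lambda M}\le e^{\lambda^2v/2}$ for all real $\lambda$. Positive constants $c,C$ may change from line to line and do not depend on $n$, on $m$ or on the realized $\delta_{mj}$.

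## 2 The Rubbery Polya Tree

### 2.1 The rPT model

The tree is centred at a density $f_0$, with cdf $F_0$, by splitting at the dyadic quantiles of $F_0$. After transforming the data by $F_0$, the partitioning sets are $B_{mj}=((j-1)2^{-m},j2^{-m}]$. Level $m$ has $J=2^{m-1}$ branching probabilities $\theta_{mj}=P(B_{m,2j-1}\mid B_{m-1,j})$.

**Definition 1** (Nieto-Barajas and Müller, 2012). Let $\alpha_m>0$, and let $\mathcal D_m=(\delta_{m1},\dots,\delta_{m,J-1})$ be non-negative integers. The random measure $P$ is an rPT if the vectors $\theta_m=(\theta_{m1},\dots,\theta_{mJ})$ are independent Markov chains with $\theta_{m1}\sim\mathrm{Be}(\alpha_m,\alpha_m)$ and
$$Z_{mj}\mid\theta_{mj}\sim\mathrm{Bin}(\delta_{mj},\theta_{mj}),\qquad \theta_{m,j+1}\mid Z_{mj}\sim\mathrm{Be}(\alpha_m+Z_{mj},\ \alpha_m+\delta_{mj}-Z_{mj}).$$

Each $\theta_{mj}$ is $\mathrm{Be}(\alpha_m,\alpha_m)$, and each transition is reversible. The PT is the case $\delta_{mj}\equiv0$.

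We make the following assumptions throughout. The $\alpha_m$ are non-random and $\alpha_m\ge a_0>0$. The vectors $\mathcal D_m$ are either fixed, or random and independent across levels. The prior does not depend on $n$.

The hyper-prior that will give adaptation is
$$\delta_{mj}=\delta_m=\lceil 2^m\alpha_m/G_m\rceil,\qquad G_1,G_2,\ldots\ \text{i.i.d. standard exponential}. \tag{1}$$
Under (1), the correlation between the two ends of a deep level is close to $e^{-G_m}$, which is uniform on $(0,1)$.

The data $\mathbf x=(X_1,\dots,X_n)$ are i.i.d. from a distribution $P^\star$ with density $g$ on $(0,1]$. If $f^\star$ is the true density on the original scale, then $g=(f^\star/f_0)\circ F_0^{-1}$ and $\mathcal K(f^\star,f_0)=\int g\log g$. We use $\Pr$ and $\mathrm E$ for the prior and $\mathrm E^\star$ for the data, and we put $\mathbb E_n(\cdot)=\mathrm E^\star\mathrm E(\cdot\mid\mathbf x)$. The *posterior risk* is $\mathbb E_nh^2(P,P^\star)$. By Markov's inequality, a risk of order $\epsilon_n^2$ gives posterior contraction at rate $\epsilon_n$.

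### 2.2 Separating the levels

When the level is fixed we drop the index $m$. Put
$$w_j=P^\star(B_{m-1,j}),\qquad t_j=P^\star(B_{m,2j-1})/w_j,\qquad \langle u,u'\rangle=\sum_jw_ju_ju_j',\qquad\|u\|^2=\langle u,u\rangle,$$
with $t_j=1/2$ if $w_j=0$. Define also
$$k(\theta)=\sum_jw_j\mathcal K(t_j,\theta_j),\qquad \kappa_m=k(\tfrac12,\dots,\tfrac12),\qquad H_m=\sum_jw_jh^2(t_j,\theta_j).$$
The chain rule gives $\sum_m\kappa_m=\int g\log g$, and Pinsker's inequality gives $\|t-\frac12\|^2\le\kappa_m/2$.

The upper bound in the next lemma is a known subadditivity property (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 1** *For every $P$, $\ \sup_m\|\theta_m-t_m\|^2\le h^2(P,P^\star)\le C\sum_mH_m$, with $C$ universal.*

*Proof.* Let $A_j=1-h^2(t_j,\theta_j)/2$ and $p_j=P(B_{m-1,j})$. Restricting both measures to level $m$ and minimizing over each $p_j$ gives
$$h^2(P,P^\star)\ge\sum_j\bigl(p_j+w_j-2A_j\sqrt{p_jw_j}\bigr)\ge\sum_jw_j(1-A_j^2)\ge\|\theta-t\|^2 .$$

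For the upper bound, let $X\sim P^\star$ and $V_m=\{P(B)/P^\star(B)\}^{1/2}$, where $B$ is the set of level $m$ containing $X$. Then $V_m=V_{m-1}(1+u_m)$ with $u_m\ge-1$. Given $X\in B_{m-1,j}$, the variable $u_m$ has mean $-h^2(t_j,\theta_j)/2$ and second moment at most $h^2(t_j,\theta_j)$.

Let $\varphi(v)=2v^2/(1+v^2)\le v$. The functions $\varphi$, $v\varphi'$ and $v^2\varphi''$ are bounded on $[0,\infty)$. Taylor's formula for $|u|\le1/2$, and boundedness otherwise, give
$$\varphi(v(1+u))\ge\varphi(v)+v\varphi'(v)u-Cu^2 .$$
Hence $1-\mathrm E^\star V_M\le1-\mathrm E^\star\varphi(V_M)\le C\sum_mH_m$. The left side tends to $h^2(P,P^\star)/2$ as $M\to\infty$. $\diamond$

For $0<\beta\le2$ and $\Lambda>1$, let $\mathcal H(\beta,\Lambda)$ be the set of densities $g\ge1/\Lambda$ on $[0,1]$ with Hölder norm at most $\Lambda$. The norm is $\|g\|_\infty+[g]_\beta$ if $\beta\le1$ and $\|g\|_\infty+\|g'\|_\infty+[g']_{\beta-1}$ if $\beta>1$, where $[\cdot]_\beta$ is the Hölder seminorm. For such $g$, every level satisfies
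$$c_0\le t_j\le1-c_0,\qquad c_0/J\le w_j\le1/(c_0J), \tag{2}$$
with $c_0=1/(2\Lambda^2)$. Under (2) we write $\mathcal I=[c_0/2,1-c_0/2]$.

For real $b\ge1$, let $\omega(b)=\max\{|t_i-t_j|:|i-j|\le b\}$. Then
$$\max_j|t_j-\tfrac12|\le C2^{-m\min(\beta,1)},\qquad\omega(b)\le C2^{-m\beta}\min(b,J)^{(\beta-1)_+}. \tag{3}$$
This is immediate for $\beta\le1$. For $\beta>1$ it follows from the identity
$$t_j=\frac12-\frac1{8J}\,\psi_m\!\Bigl(\frac{j-1}J\Bigr),\qquad\psi_m(x)=\frac{\int_0^1\!\int_0^1g'\bigl(x+\frac{y+z}{2J}\bigr)\,dy\,dz}{\int_0^1g\bigl(x+\frac yJ\bigr)\,dy}. \tag{4}$$
Thus smoothness beyond $\beta=1$ does not bring the $t_j$ closer to $1/2$. It brings neighbouring $t_j$ closer to each other, which is the feature that the rPT can use.

## 3 Prior properties

Fix a level and condition on $\mathcal D_m$. Put $\tau_j=2\alpha+\delta_j$, $\rho_j=\delta_j/\tau_j$ and $\rho_{ij}=\rho_{ji}=\prod_{i\le l<j}\rho_l$ for $i\le j$. Then
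$$\theta_{j+1}-\tfrac12=\rho_j(\theta_j-\tfrac12)+\eta_{j+1},$$
where the $\eta_{j+1}$ are martingale differences. Given the past,
$$\eta_{j+1}\ \text{has proxy}\ \frac1{2\tau_j}\quad\text{and variance at least}\quad\frac{\theta_j(1-\theta_j)}{\tau_j+1}. \tag{5}$$

For the first claim, a centred $\mathrm{Be}(x,y)$ variable has proxy $1/\{4(x+y+1)\}$ (Marchal and Arbel, 2017, Theorem 1). By Hoeffding's lemma, $\mu=(\alpha+Z_j)/\tau_j$ has proxy $1/(4\tau_j)$ after centring, whatever the binomial success probability. For the second claim, the variance is $\mathrm E\{\mu(1-\mu)\}/(\tau_j+1)+\mathrm{Var}\,\mu\ge\mathrm E\mu\,(1-\mathrm E\mu)/(\tau_j+1)$, and $\mathrm E\mu$ lies between $\theta_j$ and $1/2$.

Now $\theta_1-\frac12$ has proxy $1/(4\alpha)$, and $1/(2\tau_j)\le(1-\rho_j^2)/(4\alpha)$. Comparison with the Gaussian process that satisfies the same recursion gives
$$\mathrm E\exp\{u^\top(\theta-\tfrac12)\}\le\exp(u^\top\Sigma u/2)\quad\text{for all }u,\qquad\Sigma_{ij}=\rho_{ij}/(4\alpha). \tag{6}$$

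We shall also use the following consequences of the Paley–Zygmund and Hölder inequalities. If $M$ has proxy $v$ and $x$ is a constant, then, with $c$ depending only on $c'$,
$$\begin{aligned}x^2+\mathrm EM^2\ge c'v&\ \Longrightarrow\ \Pr\{(x+M)^2\ge c'v/2\}\ge c,\\ \mathrm EM^2\ge c'v&\ \Longrightarrow\ \Pr(M\le0)\ge c.\end{aligned} \tag{7}$$
Indeed, $\mathrm E(x+M)^4\le C(x^2+v)^2$ and $\Pr(M\le0)\ge(\mathrm EM^2)^2/(4\mathrm EM^4)$.

Our first result says that a level is close to a step function. Given a partition of $\{1,\dots,J\}$ into $K$ intervals $I$, let $i_I$ be the first element of $I$, let $w_I=\sum_{j\in I}w_j$, and put $\bar\theta_j=\theta_{i_I}$ for $j\in I$.

**Proposition 1** *Fix $\mathcal D_m$. Suppose that $w_I\le\bar w$ for every interval with more than one element, and that $1-\rho_{i_Ij}\le\alpha v$ for all $I$ and $j\in I$. Then*
$$\mathrm E\exp\{\|\theta-\bar\theta\|^2/(4v\bar w)\}\le2^{K/2}.$$

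*Proof.* Choose $j_I\in I$ for each $I$, and put $y_I=\theta_{j_I}-\theta_{i_I}$ and $d_I=1-\rho_{i_Ij_I}$. Under the covariance $4\alpha\Sigma$, the corresponding increments have variances $2d_I$. For $I$ to the left of $I'$, their covariance is $-d_Id_{I'}\rho_{j_Ii_{I'}}$. By monotonicity,
$$\sum_{I'>I}d_{I'}\rho_{j_Ii_{I'}}=\sum_{I'>I}(\rho_{j_Ii_{I'}}-\rho_{j_Ij_{I'}})\le1,$$
and likewise on the left. The absolute row sums are therefore at most $4\alpha v$, and (6) yields $\mathrm Ee^{u^\top y}\le e^{v|u|^2/2}$.

Take $u=z/\sqrt{2v}$ and integrate over a standard normal vector $z$. This gives $\mathrm E\exp\{|y|^2/(4v)\}\le2^{K/2}$. Finally, $\|\theta-\bar\theta\|^2/\bar w$ is at most the average of $|y|^2$ when the $j_I$ are drawn with probabilities $w_j/w_I$ (arbitrarily if $w_I=0$). Jensen's inequality completes the proof. $\diamond$

For a level with $\delta_j\equiv\delta$ we write $\tau$ and $\rho$ for the common values, and put
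$$\Gamma=J(1-\rho)=2\alpha J/\tau,\qquad D=(nJ/\tau)^{1/2}.$$
The number $\min(D,J)$ will act as the effective dimension of the level. The next result says that a weakly dependent level is unlikely to stay near $t$.

**Proposition 2** *Assume (2) and fix $\delta_j\equiv\delta$. For all $\lambda>0$,*
$$\log\mathrm E\exp(-\lambda\|\theta-t\|^2)\le-c\min\{(\lambda J/\tau)^{1/2},J\}+C(1+\Gamma),$$
*where $c$ and $C$ depend only on $a_0$ and $c_0$.*

*Proof.* Let $b=\lceil(\tau J/\lambda)^{1/2}\rceil$, so that the minimum is at most $2J/b$. Let $c_1$ be a small constant. If $b(1-\rho)>c_1$, then $J/b<\Gamma/c_1$, and the claim holds because its left side is non-positive. Assume therefore that $b(1-\rho)\le c_1$. Then $\rho^b\ge1/2$ and $b/\tau\le c_1/(2a_0)\le1$.

Condition on $\theta_1,\dots,\theta_i$, where $i+b\le J$, and write
$$\sum_{j=i+1}^{i+b}(\theta_j-t_j)=x+M,\qquad M=\sum_{l=1}^b(1+\rho+\dots+\rho^{b-l})\,\eta_{i+l}.$$
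Here $x$ is the conditional mean, and $M$ has proxy $b^3/(2\tau)$. For $i\le j\le i+b$, the conditional mean of $\theta_j$ lies between $\theta_i$ and $1/2$, within $c_1$ of $\theta_i$. Its conditional variance is at most $b/(2\tau)$.

If $\theta_i\notin\mathcal I$, it follows that $|x|\ge c_0b/4$, so $x^2\ge cb^3/\tau$. If $\theta_i\in\mathcal I$, the conditional mean of $\theta_j(1-\theta_j)$ is at least $c_0/4-b/(2\tau)\ge c_0/8$, and (5) gives $\mathrm EM^2\ge cb^3/\tau$. In both cases (7) shows that, with conditional probability at least $c$,
$$\lambda\sum_{j=i+1}^{i+b}w_j(\theta_j-t_j)^2\ge\frac{c_0\lambda}{Jb}(x+M)^2\ge\frac{c\lambda b^2}{J\tau}\ge c .$$
Each of the $\lfloor(J-1)/b\rfloor\ge J/b-1$ successive blocks thus contributes a factor at most $1-c$ to the expectation. $\diamond$

We measure the prior mass near the truth by the resolvability index (Barron, 1998)
$$R=R_m=\inf_A\bigl[-\log\Pr(A)+n\,\mathrm E\{k(\theta)\mid A\}\bigr],$$
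where $A$ ranges over events for $(\theta,\mathcal D_m)$ of positive probability. For any law of $\mathcal D_m$,
$$R_m\le n(\kappa_m+1/\alpha_m),\qquad\text{and}\qquad R_m/n\to0\ \text{ for fixed }m. \tag{8}$$
For the first claim, take $A$ to be the whole space. Then $\mathrm Ek(\theta)=\kappa_m-\mathrm E\log(2\theta_1)\le\kappa_m+1/\alpha$, because the digamma function lies between $\log x-1/x$ and $\log x$. For the second, take $A=\{k(\theta)<\epsilon\}$. It has positive probability because $\theta$ has a positive density on $(0,1)^J$.

Rates require finer bounds.

**Proposition 3** *Assume (2), $n\ge2$, $\alpha\le n$ and $\alpha\max_j(t_j-\frac12)^2\le C_0$, and fix $\delta_j\equiv\delta$. There are constants $c,C$, depending only on $a_0,c_0,C_0$, such that:*

*i. if $D\ge J$, then $R\le C\{J\log(eD/J)+\tau J\omega(1)^2+\log n\}$;*

*ii. if $D\le J$ and $D\le cn/m$, then $R\le C\{D+n\,\omega(J/D)^2+\log n\}$.*

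*Proof.* For $y\in\mathcal I$ and any $\mu\in[0,1]$ we have $\mathcal K(\mu,y)\le C(\mu-y)^2$. So, by Stirling's formula, a $\mathrm{Be}(\nu\mu,\nu(1-\mu))$ density with both parameters at least $a_0$ is bounded below on $\mathcal I$ by
$$c\{\nu\mu(1-\mu)\}^{1/2}\exp\{-C\nu(\mu-y)^2\}. \tag{9}$$
In particular,
$$\Pr(|\theta_1-t_1|\le\epsilon)\ge c\epsilon\qquad\text{if }\epsilon\le c_0/4\text{ and }\alpha\epsilon^2\le1. \tag{10}$$

(i) Given $\theta_j=x\in\mathcal I$, put $\bar x=\frac12+\rho(x-\frac12)$ and $\mu=(\alpha+Z_j)/\tau$. By Chebyshev's inequality, $|\mu-\bar x|\le\tau^{-1/2}$ with probability at least $3/4$. On that event $\mu(1-\mu)\ge c$. For large $\tau$ this holds because $\bar x\in\mathcal I$, and for bounded $\tau$ because $\min(\mu,1-\mu)\ge a_0/\tau$. By (9), the transition density at $y\in\mathcal I$ is at least $c\sqrt\tau\exp\{-C\tau(y-\bar x)^2\}$.

Let $\epsilon=c_1(J/n)^{1/2}$ with $c_1$ small, so that $\epsilon\sqrt\tau=c_1J/D\le c_1$. If $|x-t_j|\le\epsilon$ and $|y-t_{j+1}|\le\epsilon$, then
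$$|y-\bar x|\le2\epsilon+\omega(1)+(1-\rho)|t_j-\tfrac12|.$$
Since $\tau(1-\rho)^2\le2\alpha$, we get $\tau(y-\bar x)^2\le C\{1+\tau\omega(1)^2\}$. The event $A=\{\max_j|\theta_j-t_j|\le\epsilon\}$ therefore has probability at least
$$c\epsilon\,\bigl[c\,(J/D)\exp\{-C\tau\omega(1)^2\}\bigr]^{J-1}.$$
On $A$ we have $nk(\theta)\le CJ$, which proves (i).

(ii) We steer the chain towards $t$ and bound the cost of doing so. Put $b=J/D\ge1$, $v=b/\tau=D/n$ and $\epsilon=c_0/(4\sqrt n)$. Fix $\theta_1=x$ with $|x-t_1|\le\epsilon$. Let $Q$ be the law of the chain when the binomial step is replaced by
$$Z_j\mid\theta_j\sim\mathrm{Bin}(\delta,\pi_j),\qquad\pi_j=(1-1/b)\theta_j+t_j/b .$$
With $\zeta=\rho(1-1/b)$, we have under $Q$
$$\theta_{j+1}=\zeta\theta_j+\rho t_j/b+(1-\rho)/2+\eta_{j+1},$$
and $\eta_{j+1}$ still has conditional proxy $1/(2\tau)$. So $\theta_j-\mathrm E_Q\theta_j$ has proxy $v/2$.

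The mean $\mathrm E_Q\theta_j$ is a convex combination of $x$, of the $t_{j-i}$ with $1\le i<j$, and of $1/2$. The weights are respectively $\zeta^{j-1}$, $\rho\zeta^{i-1}/b$, and at most $\min\{1,(1-\rho)b\}\le(2\alpha v)^{1/2}$. Since $|t_i-t_j|\le(1+2|i-j|/b)\,\omega(b)$, we obtain
$$|\mathrm E_Q\theta_j-t_j|\le\epsilon+5\omega(b)+(2C_0v)^{1/2}.$$
Hence $\mathrm E_Q(\theta_j-t_j)^2\le C_1u^2$, where $u^2=v+\omega(b)^2+1/n$. Also $\mathrm E_Q\theta_j\in[3c_0/4,1-3c_0/4]$, so
$$Q(\theta\notin\mathcal I^J)\le2^m\exp\{-c_0^2/(16v)\}\le1/4$$
when $v\le c/m$. The event $A=\{\theta\in\mathcal I^J,\ \|\theta-t\|^2\le4C_1u^2\}$ thus has $Q(A)\ge1/2$.

Let $Q'$ follow $Q$ until the chain first leaves $\mathcal I$, and the prior transitions afterwards. Then $Q'(A)=Q(A)$. Since $\tau J/b^2=n$,
$$\mathcal K\{Q',\Pr(\cdot\mid\theta_1=x)\}\le\sum_j\delta\,\mathrm E_Q\{\mathcal K(\pi_j,\theta_j);\ \theta_j\in\mathcal I\}\le C\tau Ju^2/b^2=Cnu^2 .$$
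The data processing inequality gives
$$-\log\Pr(A\mid\theta_1=x)\le(Cnu^2+\log2)/Q'(A)\le Cnu^2 .$$
Integrate over $x$ using (10), and note that $nk(\theta)\le Cnu^2$ on $A$. This proves (ii). $\diamond$

## 4 Posterior inference

### 4.1 Updating a level

The prior is tail free, so the pairs $(\theta_m,\mathcal D_m)$ remain independent given the data (Ferguson, 1974). At level $m$, observation $X_i$ contributes the index $j_i$ of its set at level $m-1$ and the indicator $\xi_i$ that it lies in the left half of that set. The level is updated as in the model
$$p_\theta(j,\xi)=w_j\theta_j^\xi(1-\theta_j)^{1-\xi},$$
in which the true parameter is $t$. We write $\mathrm E_\theta$ for expectation over a sample from $p_\theta$, and put
$$\mathcal L_n=\prod_{i=1}^n(p_\theta/p_t)(j_i,\xi_i),\qquad r_m=\mathbb E_n\|\theta_m-t_m\|^2 .$$

**Lemma 2** *The posterior distribution of each $\theta_j$ is a mixture of distributions $\mathrm{Be}(\alpha+l,\alpha+l')$ with integers $l,l'\ge0$ and $l+l'\le n$.*

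*Proof.* Condition on $\mathcal D_m$. Let $\mathcal C_d$ be the cone of non-negative combinations of the functions $x^l(1-x)^{l'}$ with $l+l'\le d$. Given $Z_j$, the mean of $\theta_{j+1}^l(1-\theta_{j+1})^{l'}$ is proportional to the product of rising factorials $(\alpha+Z_j)_l(\alpha+\delta_j-Z_j)_{l'}$. By induction, $(\alpha+z)_l$ is a non-negative combination of falling factorials $z^{\underline i}$ with $i\le l$. Moreover,
$$\mathrm E\{Z_j^{\underline i}(\delta_j-Z_j)^{\underline{i'}}\mid\theta_j\}=\delta_j^{\underline{i+i'}}\,\theta_j^i(1-\theta_j)^{i'} .$$
So every forward transition preserves $\mathcal C_d$, and by reversibility so does every backward transition. Integrating out the other coordinates from both ends shows that $\mathrm E(\mathcal L_n\mid\theta_j)\in\mathcal C_n$. $\diamond$

Our main tool is an information inequality of the kind used by Zhang (2006). Consider the joint law in which the data come from $p_t$ and $(\theta,\mathcal D_m)$ from the posterior. Its divergence from the Bayesian joint law is $\mathrm E^\star(-\log\mathrm E\mathcal L_n)$, which is at most $R$ by Jensen's inequality. The Donsker–Varadhan inequality then gives
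$$\mathbb E_n\phi\le R+\log\mathrm E\,\mathrm E_\theta e^\phi \tag{11}$$
for every bounded function $\phi$ of $\theta$, $\mathcal D_m$ and the data of the level.

For $u\in\mathbb R^J$, let $N(u)$ be the sum $\sum_iu_{j_i}(\xi_i-\frac12)$ minus its mean under $p_t$. Given a partition into $K$ intervals, let $(e_l)$ be an orthonormal basis, for $\langle\cdot,\cdot\rangle$, of the span of $t$ and the indicators of the intervals. Put $\chi=\sum_lN(e_l)^2/n$. Each term has mean at most $1/4$, so $\mathrm E^\star\chi\le(K+1)/4$ for a fixed partition.

**Lemma 3** *For any partition into intervals, which may depend on $\mathcal D_m$,*
$$nr_m\le10\,\bigl(R+\mathbb E_n\chi+n\,\mathbb E_n\|\theta-\bar\theta\|^2\bigr).$$

*Proof.* Let $\Delta=t-\bar\theta$ and $U_i=\Delta_{j_i}(\xi_i-\frac12)$. Then $|U_i|\le1/2$ and $\mathrm E_\theta U_i^2=\|\Delta\|^2/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the function
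$$\phi=\sum_i(U_i-\mathrm E_\theta U_i)-\tfrac n4\|\Delta\|^2=N(\Delta)+\tfrac{3n}4\|\Delta\|^2+n\langle\Delta,\bar\theta-\theta\rangle$$
satisfies $\mathrm E_\theta e^\phi\le1$. By (11), $\mathbb E_n\phi\le R$.

The Cauchy–Schwarz inequality gives $|N(\Delta)|\le\frac n4\|\Delta\|^2+\chi$ and $|\langle\Delta,\bar\theta-\theta\rangle|\le\frac14\|\Delta\|^2+\|\theta-\bar\theta\|^2$. Hence
$$\phi\ge\tfrac n4\|\Delta\|^2-\chi-n\|\theta-\bar\theta\|^2 .$$
The result follows from $\|\theta-t\|^2\le2\|\Delta\|^2+2\|\theta-\bar\theta\|^2$. $\diamond$

### 4.2 Consistency

**Theorem 1** *Let $P$ be an rPT as in Section 2.1, with arbitrary fixed or random $\mathcal D_m$, and suppose $\mathcal K(f^\star,f_0)<\infty$. Then $\mathbb E_nh^2(P,P^\star)\to0$ if and only if $\sum_m\alpha_m^{-1}<\infty$.*

*Proof.* We first show that, for all $n$ and $m$,
$$r_m\le C(\kappa_m+1/\alpha_m). \tag{12}$$

Suppose $\alpha\ge n$. Each $\theta_j-\frac12$ has proxy $1/(4\alpha)$, so $\mathrm E\exp(\alpha\|\theta-\frac12\|^2)\le\sqrt2$ by Jensen's inequality. By (11) and (8),
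$$\mathbb E_n\|\theta-\tfrac12\|^2\le(R+1)/\alpha\le\kappa_m+2/\alpha,$$
and (12) follows.

Suppose $\alpha<n$, and put $\bar w=\alpha/n$. Form intervals from left to right, starting each with one index and extending it as long as its weight stays at most $\bar w$. Two consecutive intervals have total weight above $\bar w$, so $K\le3n/\alpha$. Proposition 1 applies with $v=1/\alpha$ for every $\mathcal D_m$. With (11) it gives $n\,\mathbb E_n\|\theta-\bar\theta\|^2\le4(R+K)$. Lemma 3 now yields $nr_m\le C(R+n/\alpha)$, and (12) follows from (8).

For fixed $m$, Lemma 3 with singleton intervals gives $r_m\le10(R_m+J)/n\to0$. Since $H_m\le2\|\theta-t\|$, also $\mathbb E_nH_m\to0$. Next, $h^2(x,y)\le C\{(x-\frac12)^2+(y-\frac12)^2\}$, so (12) gives $\mathbb E_nH_m\le C(\kappa_m+1/\alpha_m)$. If $\sum_m\alpha_m^{-1}<\infty$, this bound is summable. Sufficiency follows from Lemma 1 and dominated convergence.

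For necessity, fix $n$. By Lemma 2, each branching probability $Y$ of level $m$, left or right, has posterior variance at least $\alpha_m^2/(2\alpha_m+n+1)^3\ge4c_n/\alpha_m$, for some $c_n>0$. As $\mathrm{Var}\sqrt Y\ge\mathrm{Var}(Y)/4$,
$$\mathrm E(\sqrt Y\mid\mathbf x)^2\le(1-c_n/\alpha_m)\,\mathrm E(Y\mid\mathbf x).$$
Independence of the levels and the Cauchy–Schwarz inequality give
$$\mathrm E\Bigl(\sum_j\sqrt{P(B_{Mj})P^\star(B_{Mj})}\ \Big|\ \mathbf x\Bigr)\le\prod_{m\le M}(1-c_n/\alpha_m)^{1/2}.$$
If $\sum_m\alpha_m^{-1}=\infty$, the product tends to zero. Then $h^2(P,P^\star)=2$ with posterior probability one. $\diamond$

In particular, the default $\alpha_m=am^2$ is strongly consistent in mean. It satisfies neither condition in Corollary 2 of Nieto-Barajas and Müller (2012).

### 4.3 Rates of contraction

When $\delta_m$ is random, the posterior might favour values for which the effective dimension is too large. The next result excludes this. The idea that small ball probabilities govern the selection of a scale parameter comes from Rousseau and Szabó (2017).

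**Proposition 4** *Assume (2) and $\delta_j\equiv\delta$, where $\delta$ is fixed or random with $\mathrm Ee^{\Gamma/2}\le C_0$. Then, for $n\ge2$,*
$$nr_m\le C(R_m+\log n),$$
*where $C$ depends only on $a_0,c_0,C_0$.*

*Proof.* Given $\delta$, let $K$ be the least of $1,2,4,\dots$ with $K\ge\min(C_1D,J,n)$. Use $K$ intervals of equal length. Proposition 1 applies with $\bar w=1/(c_0K)$ and $v=2J/(K\tau)$, for which $1/(4v\bar w)=c_0nK^2/(8D^2)$. For large $C_1$, this is at least $n$ when $K\ge C_1D$. If $K=J$ then $\bar\theta=\theta$, and if $K\ge n$ then $n\|\theta-\bar\theta\|^2\le K$. In every case $\mathrm E\{\exp(n\|\theta-\bar\theta\|^2-K)\mid\delta\}\le1$, so (11) gives
$$n\,\mathbb E_n\|\theta-\bar\theta\|^2\le R+\mathbb E_nK .$$

Next fix one of the $O(\log n)$ possible values of $K$. Take the basis formed by the vectors $1_I/\sqrt{w_I}$ and at most one other vector, whose contribution $\chi'_K$ to $\chi$ has mean at most $1/4$. The remaining contribution is $|\sum_iV_i|^2/n$. Here the $V_i\in\mathbb R^K$ are i.i.d. and centred, with $|V_i|^2\le CK$ and covariance matrix of norm at most $1/4$. Thus $W_K=n^{-1}\sum_{i\ne i'}V_i^\top V_{i'}$ satisfies $\mathrm E^\star W_K^2\le K$, and
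$$\chi\le CK+W_K^2/K+\chi_K' .$$
Summing the last two terms over all possible $K$ gives $\mathbb E_n\chi\le C(\mathbb E_nK+\log n)$. By Lemma 3,
$$nr_m\le C\{R+\mathbb E_n\min(D,J)+\log n\}. \tag{13}$$

Let $0<\gamma\le1$, and put $\phi=c\sqrt\gamma\min(D,J)-\gamma n\|\theta-t\|^2$. Proposition 2 with $\lambda=\gamma n$ gives $\mathrm E(e^\phi\mid\delta)\le e^{C(1+\Gamma)}$. By Jensen's inequality, $\mathrm Ee^{c'\phi}\le\mathrm Ee^{(1+\Gamma)/2}\le C$ for a small constant $c'$. Applying (11) to $c'\phi$,
$$\mathbb E_n\min(D,J)\le C\sqrt\gamma\,nr_m+C(R+1)/\sqrt\gamma,$$
with $C$ free of $\gamma$. Substitute this in (13), and choose $\gamma$ small enough to absorb the term in $nr_m$ on the left. $\diamond$

We can now prove the main result. Note that $\beta_*$ is the positive root of $2\beta^2-3\beta-1=0$.

**Theorem 2** *Let $\alpha_m=am^q$ with $a>0$ and $q>1$.*

*i. Under the hyper-prior (1), for every $\beta\in(0,2]$, $\Lambda>1$ and $n\ge2$,*
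$$\sup_{g\in\mathcal H(\beta,\Lambda)}\mathbb E_nh^2(P,P^\star)\le C\bigl(n^{-2\beta/(2\beta+1)}+n^{-1+1/q}\log n\bigr).$$

*ii. Let $\beta\in(1/2,2]$, $s=\min(\beta,\beta_*)$ and $\delta_{mj}=\lceil4^{ms}\rceil$. The same bound holds with first term $n^{-2s/(2s+1)}$ if $\beta\ne\beta_*$, and with first term $n^{-2s/(2s+1)}\log n$ if $\beta=\beta_*$.*

*The constant $C$ depends only on $a,q,\beta,\Lambda$.*

*Proof.* We may take $n$ large. In case (i) put $s=\beta$. Proposition 4 applies in both cases, since $\Gamma\le G_m$ in case (i) and $\Gamma\le2^m\alpha_m4^{-ms}\le C$ in case (ii).

By (2), $H_m\le C\|\theta-t\|^2$. By (3), $\alpha_m\max_j(t_j-\frac12)^2\le C$, and hence $\kappa_m\le C/\alpha_m$. Apply Lemma 1, with Proposition 4 at the levels where $\alpha_m\le n$ and (12) at the others. This gives
$$\mathbb E_nh^2(P,P^\star)\le\frac Cn\sum_{m:\,\alpha_m\le n}(R_m+\log n)+Cn^{-1+1/q}. \tag{14}$$
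The sum has $O(n^{1/q})$ terms. It therefore suffices to show that, apart from $C\log n$ per level, the $R_m$ add up to $O(n^{1/(2s+1)})$, with an extra factor $\log n$ in the exceptional case.

(i) Let $T\ge2\alpha_m+1$ and $y=J\alpha_m/T$. If $y\le G_m\le2y$, then $T\le\tau\le3T$. This event has probability at least $ye^{-2y}$. Writing $R(\tau)$ for the index with $\tau$ fixed, we get
$$R_m\le2y+\log(1/y)+2\max_{T\le\tau\le3T}R(\tau). \tag{15}$$

Put $T_m=\max(2\alpha_m+1,4^{m\beta})\asymp4^{m\beta}$, and let $L$ be the largest $m$ with $3T_m2^{m-1}\le n$. Then $2^L\asymp n^{1/(2\beta+1)}$.

For $m\le L$ use $T=T_m$. Then $y\le J$, $\log(1/y)\le C\log n$ and $D\ge J$. By (15), Proposition 3(i) and (3),
$$R_m\le C\{2^m(L-m+1)+\log n\}. \tag{16}$$
The first terms add up to $O(2^L)$.

For $m>L$ with $\alpha_m\le n$, put $d_m=\max\{1,2^{L-(m-L)/2}\}\le J$ and $T=nJ/d_m^2$. Then $T\le\tau\le3T$ means $d_m/\sqrt3\le D\le d_m$. For large $n$,
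$$T\ge2\alpha_m+1,\qquad\alpha_md_m\le n,\qquad d_m\le cn/m .$$
For $m\le3L$ these hold because $d_m\le2^L$ and $\alpha_m\le C(\log n)^q$. For $m>3L$ they hold because $d_m=1$ and $m\le(n/a)^{1/q}$. Consequently $y=\alpha_md_m^2/n\le d_m$ and $\log(1/y)\le C\log n$.

Since $2^m/d_m\le2^{3(m-L)/2}$, the bound (3) gives
$$n\,\omega(J/D)^2\le C\,2^L\,2^{-(m-L)\{2\beta-3(\beta-1)_+\}},$$
and the expression in braces is positive for $0<\beta\le2$. By (15) and Proposition 3(ii), $R_m\le C(2^{L-c(m-L)}+\log n)$. This proves (i).

(ii) Now $\tau\asymp4^{ms}$. Let $L$ be the largest $m$ with $\tau J\le n$, so that $2^L\asymp n^{1/(2s+1)}$. For $m\le L$, (16) holds as before. For $m>L$ we have $D<J$ and $D\asymp2^{L-(s-1/2)(m-L)}$. So $mD\le CL2^L$, Proposition 3(ii) applies, and the terms $D$ add up to $O(2^L)$. It remains to sum the terms $n\,\omega(J/D)^2$.

If $\beta<\beta_*$, then (3) gives
$$n\,\omega(J/D)^2\le C\,2^L\,2^{-(m-L)\{2\beta-(2\beta+1)(\beta-1)_+\}}.$$
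The expression in braces is positive, so the sum is $O(2^L)$.

If $\beta\ge\beta_*$, then $s=\beta_*$. Hence $(2s-1)(s-1)=2$ and $D\asymp2^{(s-1/2)(sL-m)}$. Now (3) gives
$$n\,\omega(J/D)^2\le\frac{Cn4^{-m}}{\max(D,1)^{2(\beta-1)}}\le C2^L\times\begin{cases}2^{-(2s-1)(\beta-s)(sL-m)},&m\le sL,\\ 4^{-(m-sL)},&m>sL.\end{cases}$$
The sum is $O(2^L)$ if $\beta>\beta_*$ and $O(L2^L)$ if $\beta=\beta_*$. $\diamond$

The minimax squared Hellinger risk over $\mathcal H(\beta,\Lambda)$ is of order $n^{-2\beta/(2\beta+1)}$; see Yang and Barron (1999). The second term in Theorem 2 is of smaller order when $q>2\beta+1$. Therefore any $q>5$, combined with (1), gives one prior that is rate optimal for all $\beta\in(0,2]$.

## 5 Lower bounds

Castillo (2008) obtained lower bounds on rates from upper bounds on prior mass. We use a version of this principle for priors that do not depend on $n$. Its proof follows a restricted marginal likelihood as the sample size doubles, using the predictive identity (2) of Walker (2004).

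**Proposition 5** *Assume that (2) holds at every level. Let $\beta\in[1,2]$, $\gamma\in(0,1]$ and $\epsilon_n=\gamma n^{-\beta/(2\beta+1)}$, and suppose that*
$$\limsup_n\ \mathrm E^\star\Pr\{h(P,P^\star)>\epsilon_n\mid\mathbf x\}<1/4 .$$
*Then, for all large $m$ and all $\epsilon\in[8^{-m},2^{-m}]$,*
$$-\log\Pr(\|\theta_m-t_m\|\le\epsilon)\le C\gamma^{2+1/\beta}\epsilon^{-1/\beta},$$
*where $C$ does not depend on $\gamma$.*

*Proof.* Let $S=[e^{-m^2},1-e^{-m^2}]^J$. Represent each beta distribution in Lemma 2 as $U/(U+U')$ with independent gamma variables. For small $y$, the Chernoff and Markov inequalities bound its mass below $y$ by
$$\Pr(U<\alpha\sqrt y)+\Pr\{U'>\alpha/(2\sqrt y)\}\le(e\sqrt y)^{a_0}+2\sqrt y\,(1+n/a_0).$$
The same bound holds near $1$. So $\Pr(S^c\mid\mathbf x)\to0$ as $m\to\infty$, uniformly in the data and in $0\le n\le2^{10m}$.

Fix a large $n_0$, not depending on $m$. Let $n$ run through $n_0,2n_0,4n_0,\dots,n_1$, where $n_1$ is the first of these with $\epsilon_{n_1}\le\epsilon$. For large $m$ we have $n_0<n_1\le2^{10m}$. Put $A_{n_0}=S$ and $A_n=S\cap\{\|\theta-t\|\le\epsilon_n\}$ for $n>n_0$. These sets are convex and decreasing. By Lemma 1 and the hypothesis, $\mathrm E^\star\Pr(A_n^c\mid\mathbf x)\le1/4$ for $n>n_0$ and large $m$. Hence
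$$\Pr(A_n\mid X_1,\dots,X_n)\ge1/2\quad\text{with probability at least }1/2. \tag{17}$$

Let $\ell_\theta=\log(p_\theta/p_t)$. For $\theta\in A_n$, both $-\mathrm E^\star\ell_\theta$ and $\mathrm E^\star\ell_\theta^2$ are at most $u_n$, where $u_{n_0}=Cm^4$ and, for $n>n_0$,
$$u_n=\begin{cases}Cm^4\epsilon_n^2,&\epsilon_n>c2^{-m/2},\\ C\epsilon_n^2,&\epsilon_n\le c2^{-m/2}.\end{cases}$$
Indeed, an index with $\theta_j\in\mathcal I$ contributes at most $Cw_j(\theta_j-t_j)^2$. Any other index has $|\theta_j-t_j|\ge c_0/2$ and contributes at most $Cm^4w_j$. There is no such index when $\epsilon_n\le c2^{-m/2}$.

Put $F_i(A)=\log\mathrm E(\mathcal L_i1_A)$. Then $F_i(A)-F_{i-1}(A)=\ell_{\hat\theta}(j_i,\xi_i)$, where $\hat\theta$ is the posterior mean of $\theta$ given $A$ and the other $i-1$ observations. If $A$ is convex, $\hat\theta\in A$. For $A=A_n$ or $A=A_{2n}$, this identity and the Efron–Stein inequality give
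$$\mathrm E^\star F_{2n}(A)\ge\mathrm E^\star F_n(A)-nu_n,\qquad\mathrm{Var}^\star F_{2n}(A)\le2nu_n .$$

By (17), the difference $F_{2n}(A_n)-F_{2n}(A_{2n})$ has a median at most $\log2$. A mean is within one standard deviation of any median, so
$$\mathrm E^\star F_{2n}(A_{2n})\ge\mathrm E^\star F_n(A_n)-C(nu_n+1).$$
At the start, $\mathrm E^\star F_{n_0}(S)\ge\log\Pr(S)-n_0u_{n_0}$ and $\Pr(S)\ge1/2$. At the end, $\mathrm E^\star F_{n_1}(A_{n_1})\le\log\Pr(A_{n_1})$ by Jensen's inequality. Therefore
$$-\log\Pr(A_{n_1})\le C\sum_{n<n_1}(nu_n+1),$$
where the sum runs over the $O(m)$ doubling steps.

The numbers $n\epsilon_n^2=\gamma^{2+1/\beta}\epsilon_n^{-1/\beta}$ grow geometrically. The terms $nu_n$ with $\epsilon_n\le c2^{-m/2}$ thus add up to at most $C\gamma^{2+1/\beta}\epsilon^{-1/\beta}$. Everything else adds up to $O(m^42^{m/(2\beta)})=o(\epsilon^{-1/\beta})$. $\diamond$

**Theorem 3** *Let $g$ be positive and twice continuously differentiable on $[0,1]$, with $(\log g)''$ not identically zero. Let $P$ be any rPT as in Section 2.1, and put*

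*i. $\beta=2$ for arbitrary fixed or random $\mathcal D_m$;*

*ii. $\beta=\beta_*$ if $\delta_{mj}=\delta_m$ is non-random;*

*iii. $\beta=1$ if $P$ is a PT.*

*In each case there is a $\gamma>0$ such that*
$$\limsup_n\ \mathrm E^\star\Pr\{h(P,P^\star)>\gamma n^{-\beta/(2\beta+1)}\mid\mathbf x\}\ge1/4 .$$

*Proof.* By Proposition 5 with $\gamma$ small, it suffices to find, for each large $m$, an $\epsilon\in[8^{-m},2^{-m}]$ with
$$-\log\Pr(\|\theta-t\|\le\epsilon)\ge c\,\epsilon^{-1/\beta}. \tag{18}$$

There is an interval on which $(\log g)'$ and $(\log g)''$ are both bounded away from zero. In (4), $\psi_m$ and $\psi_m'$ converge uniformly to these two functions. We may reverse the order of the indices, and we may replace $(\theta,t)$ by $(1-\theta,1-t)$, since both operations preserve the classes of priors considered. We may thus assume that, on a run $\mathcal J$ of at least $cJ$ consecutive indices,
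$$\tfrac12+c/J\le t_j\le\tfrac58,\qquad t_{j+1}-t_j\ge c/J^2 . \tag{19}$$

We use the following counting argument. Let $E_j$, $j\in\mathcal J$, be events determined by $(\theta_j,\theta_{j+1})$, with $\Pr(E_j\mid\theta_1,\dots,\theta_j,\mathcal D_m)\le1-c_1$. Suppose that $E_j$ occurs whenever $|\theta_j-t_j|\le u$ and $|\theta_{j+1}-t_{j+1}|\le u$. If $\|\theta-t\|\le c_2u$ with $c_2$ small, then by (2) all but a fraction $c_1/2$ of the $E_j$ occur. Azuma's inequality gives
$$\Pr(\|\theta-t\|\le c_2u)\le e^{-cJ}. \tag{20}$$

(i) Take $E_j=\{\frac12\le\theta_j\le\frac34,\ \theta_{j+1}>\theta_j\}$. This event requires $\eta_{j+1}>0$. By (5) and (7), its conditional probability is at most $1-c_1$, uniformly in $\alpha\ge a_0$ and $\delta_j$. By (19) we can take $u=c4^{-m}$. Then (20) is (18) with $\beta=2$.

(ii) Let $\beta=\beta_*$, and suppose first that $\tau\le4^{m\beta}$. Take $u=c_32^{-m\beta}\le c_3\tau^{-1/2}$ and
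$$E_j=\{\tfrac14\le\theta_j\le\tfrac34,\ |\theta_{j+1}-t_{j+1}|\le u\}.$$
For small $c_3$, (5) and (7) bound the conditional probability by $1-c_1$. Again (20) gives (18).

Suppose next that $\tau>4^{m\beta}$. Let $\Psi(\theta)$ be the average of $\theta_j$ over the last third of $\mathcal J$ minus its average over the first third. By (19), $\Psi(t)\ge c/J$, and by (2), $|\Psi(\theta)-\Psi(t)|\le C\|\theta-t\|$. By (6), each difference $\theta_j-\theta_i$ has proxy $(1-\rho_{ij})/(2\alpha)\le J/\tau$, and hence so does $\Psi(\theta)$. For $\epsilon=c_42^{-m}$ with $c_4$ small, it follows that
$$-\log\Pr(\|\theta-t\|\le\epsilon)\ge-\log\Pr\{\Psi(\theta)\ge c/(2J)\}\ge c\tau/J^3\ge c\,2^{m(2\beta-3)} .$$
Since $2\beta_*-3=1/\beta_*$, this is (18).

(iii) Take $E_j=\{\theta_{j+1}>\frac12\}$, which has conditional probability $1/2$, and $u=c2^{-m}$. Then (20) is (18) with $\beta=1$. $\diamond$

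Every density in Theorem 3 belongs to some $\mathcal H(2,\Lambda)$. Theorem 2 with $q>5$ therefore shows that the bounds in (i) and (ii) are attained. The best exponents are $2/5$ and $\beta_*/(2\beta_*+1)=(\sqrt{17}-1)/8\approx0.390$, respectively.

## 6 Discussion

Dependence within levels plays no part in the condition for consistency, but it changes the attainable rate. At the smooth densities of Theorem 3, a PT cannot improve on $n^{-1/3}$, while the rPT with the hyper-prior (1) and $q>5$ reaches $n^{-2/5}$. A single non-random $\delta_m$ falls short of this because it must serve all sample sizes. It has to be small enough for the level to follow a trend when $n$ is moderate, and large enough to suppress local noise when $n$ is large. The two requirements become incompatible beyond $\beta_*$.

The results have some limits. Theorem 1 gives convergence in mean, and hence in probability; we have not proved an almost sure version. Theorem 2 needs a density bounded away from zero on the quantile scale. The lower bounds concern the Hellinger distance and hold along a subsequence of sample sizes. We do not cover priors that change with $n$, or a single random $\delta$ shared by all levels. We have also not treated the question of whether non-random $\delta_{mj}$ that vary within a level can attain $n^{-2/5}$.
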